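\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\E{{\bf E}}
\def\C{\mathcal C}
\def\F{\mathcal F}
\def\ch{\operatorname{ch}}
\def\rev{\operatorname{rev}}
\def\Adv{\operatorname{Adv}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Reclustering processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strongly consistent algorithm for clustering stationary ergodic processes revises its answer finitely many times, but the time of the last revision cannot be bounded. We ask how many revisions are necessary. Suppose that there are $N$ samples, and that different generating distributions are at distributional distance at least $\delta$. For all but countably many $\delta$, the minimax expected number of revisions equals the value of an extremal problem for martingales, and a simple deterministic algorithm comes arbitrarily close to it.

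If the number of clusters is unknown, the minimax number of revisions is of order $(N/\delta)\min\{N,1/\delta\}$; for the two-sample problem it is $4/\delta+O(1)$. If the number $k\ge3$ of clusters is fixed and known, then for small $\delta$ and large $N$ it lies between constant multiples of $(N/\delta)\log^{k-3}(1/\delta)$ and $(N/\delta)\log^{k-2}(1/\delta)$. A bound on the number of clusters stops being useful at the order $\log(1/\delta)$. Finally, every algorithm that is consistent given $k$ alone makes infinitely many revisions in expectation on some instance with well-separated clusters. No independence or mixing is assumed.
\end{abstract}

\section{Introduction}
When the data to be clustered keep growing, the clustering has to be revised from time to time. Each revision invalidates whatever was built on the previous answer, so one would like to make few of them.

We consider this issue in the framework of Ryabko \cite{R10}, developed further in \cite{KRMP,R19}. There are $N$ samples whose joint distribution is stationary ergodic. Two samples belong together if they have the same distribution, and an algorithm is consistent if it finds this partition as the samples get longer. Consistency is achievable when the number $k$ of clusters is known \cite{R10}, and in general it is not when $k$ is unknown \cite{R10b}. The positive results in this generality are asymptotic of necessity, since frequencies may converge arbitrarily slowly \cite[Section~1.2]{R19}. There is thus no sample complexity by which to compare two consistent algorithms, or to measure what the knowledge of $k$ is worth.

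The observation behind this work is that the number of revisions can take the place of sample complexity. Assume that different distributions are at least $\delta$ apart in the distributional distance. Consistency is then easy to obtain by thresholding, whether or not $k$ is known. Our question is: {\em what is the smallest expected number of revisions that a consistent algorithm can guarantee?} The algorithm is free to wait as long as it wishes before each answer.

Counting changes of mind is a classical idea in inductive inference \cite{CS}. It has been studied for Bayesian posteriors through martingale upcrossings \cite{LH}, and for clustering a growing set of points in a metric space \cite{LV}. The results closest to ours are the universal fluctuation bounds for ergodic averages \cite{Bishop,Ivanov,JKRW,KW} and for subadditive processes \cite{Krawczak,Hochman}. From these one can deduce that a rule with two thresholds makes a bounded expected number of revisions. However, they concern the oscillations of a given statistic. They do not say what the best algorithm can do, or how this depends on the numbers of samples and clusters. To our knowledge, these questions have not been considered.

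We show that the answer is determined by martingales. Let $N$ particles move as a martingale in the space of process distributions. At those times when they form $\delta$-separated groups of coinciding particles, record the partition into groups. The largest possible expected number of changes in this record is the minimax number of revisions (Theorem~\ref{th:main}). The algorithm that approaches this value looks at the data each time their length doubles. It adopts a partition once that partition has been clearly visible on a fixed number of consecutive occasions.

We then estimate the martingale value. With $k$ unknown and $N\ge1/\delta$, it is of order $\delta^{-2}$ per sample (Theorem~\ref{th:unknown}). With two clusters it is of order $\delta^{-1}$ per sample. With $k$ clusters it is $\delta^{-1}$ times a power of $\log(1/\delta)$, which we locate between $k-3$ and $k-2$ (Theorem~\ref{th:known}). These powers of the logarithm come from martingales that take few values at each time, and they are related to those in the coin problem for branching programs of bounded width \cite{BV,Steinberger,SVW}. We also show that no algorithm can adapt to an unknown $\delta$. Every algorithm that is consistent given only $k$, including the one in \cite{R10}, has an infinite expected number of revisions on some instance whose clusters are far apart (Theorem~\ref{th:inf}).

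\section{Preliminaries}
The samples take values in $[0,1]$. For $m,l\in\N$, let $B^{m,l}$ consist of the $(l+1)^m$ cubes $\prod_{r\le m}[a_r/l,(a_r+1)/l)$, $a_r\in\{0..l\}$, and let $w_j=2^{-j}$. For an array $q=(q_{m,l}(B):m,l\in\N,\ B\in B^{m,l})$ put
$$
\|q\|=\sum_{m,l}w_mw_l\sum_{B\in B^{m,l}}|q_{m,l}(B)|.
$$
Let $\bar Q$ be the set of arrays in which every $q_{m,l}$ is a probability vector. It is convex and compact, and its elements have norm $1$. We identify a stationary process with the array of its probabilities. The {\em distributional distance} of \cite{R10} is then $d(\rho_1,\rho_2)=\|\rho_1-\rho_2\|$. Let $Q\subset\bar Q$ be the closure of the set of stationary processes.

For $u\in[0,1]$, let $\phi(u)\in Q$ be the process that is identically $1$ with probability $u$ and identically $0$ otherwise. The map $\phi$ is affine, and $\|\phi(u)-\phi(v)\|=2|u-v|$.

At time $n$ we observe $X^i_{1..n}$, $i=1..N$. (Samples of unequal lengths can be cut to the shortest one.) Let $\nu^i_n$ be the array of frequencies of the cubes in $X^i_{1..n}$, with zero entries for $m>n$. If the joint distribution is stationary ergodic with marginals $\rho^1,\dots,\rho^N$, then by the ergodic theorem the empirical distance $\|\nu^i_n-\nu^j_n\|$ tends a.s.\ to $d(\rho^i,\rho^j)$.

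Stationary distributions will be made ergodic by {\em restarting}. Given a stationary $\mu$, of one sample or of several, mark each integer independently with probability $\gamma$. At every mark start a fresh independent copy of $\mu$, and run it until the next mark. The resulting distribution $\mu^{[\gamma]}$ is a stationary function of an i.i.d.\ sequence. Hence it is stationary ergodic, and so is any finite product of such distributions. On the first $n$ observations it is within $n\gamma$ of $\mu$ in total variation. In particular, each marginal moves by at most $\sum_m2m\gamma w_m=4\gamma$ in the distance $d$. Marginals that were equal remain equal.

The next lemma is a version of the comparison between ergodic averages and dyadic martingales due to Jones, Kaufman, Rosenblatt and Wierdl \cite{JKRW}.

\begin{lemma}[frequencies follow a reverse martingale]\label{l:rev}
Let $\eta\in(0,1)$ and $s_0=\lceil\log_2(16/\eta)\rceil$. For every stationary joint distribution there is, on an extension of the probability space, a reverse martingale $(Z_s)_{s\ge s_0}$ in $\bar Q^N$ whose coordinates are within $\eta$ of $Q$, such that
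$$
\sum_{s\ge s_0}P\Big(\max_i\|\nu^i_{2^s}-Z^i_s\|>\eta/2\Big)\le C(N,\eta).
$$
The finite constant $C(N,\eta)$ does not depend on the distribution.
\end{lemma}
\begin{proof}
Extend the data to negative times. Let $f_t\in\bar Q^N$ consist of the indicators of the events $X^i_{t..t+m-1}\in B$. Take fair bits $b_0,b_1,\dots$ independent of each other and of the data, and put
$$
U_s=\sum_{r<s}b_r2^r,\qquad A_s=2^{-s}\sum_{t=1}^{2^s}f_t,\qquad Z_s=2^{-s}\sum_{t=1}^{2^s}f_{t-U_s}.
$$
The sigma-algebras $\mathcal H_s$ generated by $(X_{t-U_s})_{t\in\mathbb Z}$ and $b_s,b_{s+1},\dots$ decrease. By stationarity, the sequence $(X_{t-U_{s+1}})_t$ is independent of the bits, so $b_s$ is independent of $\mathcal H_{s+1}$. This bit decides which half of the window of $Z_{s+1}$ is the window of $Z_s$. Therefore $\E(Z_s|\mathcal H_{s+1})=Z_{s+1}$.

Fewer than $m$ of the words of length $m$ that start in a window stick out of it. Hence $\|A^i_s-\nu^i_{2^s}\|\le\sum_m2mw_m2^{-s}\le\eta/4$. For the same reason, $Z^i_s$ is within $\eta/4$ of the stationary process obtained by repeating its window periodically.

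Fix an entry $(i,m,l,B)$, and let $\sigma$ be the spectral measure of the corresponding indicator sequence; its mass is at most $1$. With $n=2^s$, the mean square of this entry of $A_s-Z_s$ is
$$
\E\int_{-\pi}^{\pi}\Big|\frac1n\sum_{t=1}^ne^{\mathrm it\theta}\Big|^2\,|1-e^{-\mathrm iU_s\theta}|^2d\sigma(\theta)
\le\int_{-\pi}^{\pi}\min\Big\{n|\theta|,\frac{2\pi}{n|\theta|}\Big\}^2d\sigma(\theta).
$$
The sum of these bounds over $s$ is at most an absolute constant. Choose finitely many pairs $(m,l)$ so that the remaining ones have total weight at most $\eta/16$, and thus contribute at most $\eta/8$ to $\|A^i_s-Z^i_s\|$. Chebyshev's inequality for the finitely many chosen entries now bounds $\sum_sP(\max_i\|A^i_s-Z^i_s\|>\eta/4)$.
\end{proof}

\section{Main results}
Consider a sequence each term of which is either a partition of $\{1..N\}$ or a blank. Its {\em number of changes} is the number of unequal consecutive pairs left after the blanks are deleted. This number is unaffected by reversing a finite sequence. Replacing a term by a blank does not increase it, and decreases it by at most $2$.

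Fix $\delta>0$ and a set $K\subset\{1..N\}$ of possible numbers of clusters. The {\em pattern} of $q\in Q^N$ is the partition of $\{1..N\}$ according to equality of the coordinates $q^i$. Call $q$ {\em admissible} if the number of its different coordinates is in $K$ and they are at least $\delta$ apart. Let $\C_K(N,\delta)$ be the set of stationary ergodic joint distributions whose tuple of marginals is admissible. The pattern of this tuple is the {\em target clustering}.

\begin{definition}[revisions]
An algorithm, possibly randomized, outputs at each time $n$ a partition or a blank, based on the data seen so far. It is weakly consistent on a set of distributions if, under each of them, it outputs the target clustering with probability tending to $1$. It is strongly consistent if it does so a.s.\ for all large $n$. The number of changes in its sequence of outputs is denoted $\rev$. Put
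$$
R_K(N,\delta)=\inf\ \sup_{\rho\in\C_K(N,\delta)}\E_\rho\rev,
$$
where the infimum is over the algorithms that are weakly consistent on $\C_K(N,\delta)$, and $\sup\emptyset=0$.
\end{definition}
Forbidding blanks would add at most one revision. We write $R_{=k}$, $R_{\le k}$ and $R$ for $K=\{k\}$, $K=\{1..k\}$ and $K=\{1..N\}$, respectively.

\subsection{Reduction to martingales}
Given a sequence $M=(M_0,\dots,M_T)$ in $Q^N$, replace the admissible terms by their patterns and the other terms by blanks. Let $\ch(M)$ be the resulting number of changes. Define
$$
V_K(N,\delta)=\sup\E\ch(M),
$$
where the supremum is over all martingales of finite length in $Q^N$.

Call a martingale {\em reduced} if it stays constant once it has taken an inadmissible value. It is enough to consider reduced martingales. Indeed, sampling $M$ at its successive admissible times, and at $T$ when these run out, gives a reduced martingale with the same number of changes.

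For $0\le\eta\le\delta/3$, say that a partition $I$ is {\em $\eta$-visible} in a tuple of arrays $q$ if $|I|\in K$, $\|q^i-q^j\|\le\eta$ whenever $i$ and $j$ are in the same class, and $\|q^i-q^j\|\ge\delta-\eta$ otherwise. At most one partition is $\eta$-visible. Algorithm~\ref{alg} waits until the same one has been visible $J$ times in a row.

\begin{algorithm}[h]
\caption{Clustering with confirmation}\label{alg}
\begin{algorithmic}
\STATE INPUT: growing samples; $K$, $\delta$; parameters $\eta\in(0,\delta/6]$ and $J\in\N$.
\STATE Initialize: the current answer is a blank; $s_0:=\lceil\log_2(16/\eta)\rceil$.
\FOR{$s:=s_0,s_0+1,\dots$}
\STATE Wait until the samples have length $2^s$.
\STATE $I_s:=$ the partition $\eta$-visible in $(\nu^1_{2^s},\dots,\nu^N_{2^s})$, or a blank if there is none.
\IF{$s\ge s_0+J-1$ and $I_{s-J+1}=\dots=I_s$ is not a blank}
\STATE Make $I_s$ the current answer.
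\ENDIF
\ENDFOR
\STATE OUTPUT (at every time): the current answer.
\end{algorithmic}
\end{algorithm}

Let $\ch_\eta$ count the changes of the $\eta$-visible partition along a sequence. Let $V^\eta$ be the supremum of $\E\ch_\eta(M)$ over martingales of finite length in $\bar Q^N$ whose coordinates stay within $\eta$ of $Q$.

\begin{lemma}[small tolerance is harmless]\label{l:tol}
$\limsup_{\eta\to0}V^\eta\le V_K(N,\delta)$.
\end{lemma}
\begin{proof}
Each distance $\|M^i_t-M^j_t\|$ is a submartingale in $[0,2]$, and each change makes one of these distances cross $[\delta/3,2\delta/3]$. By Doob's upcrossing inequality, $\E\ch_\eta(M)\le C_0:=\binom N2(12/\delta+1)$. Applying this again from the time of the $T$th change gives
$$
\E(\ch_\eta(M)-T)^+\le C_0P(\ch_\eta(M)\ge T)\le C_0^2/T.
$$
Sample $M$ at the first time a partition is visible and at the times of the first $T$ changes, using the final time for those that do not occur. This shows that, at a loss of $C_0^2/T$, we may restrict the definition of $V^\eta$ to martingales indexed by $0..T$.

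Take $\eta_r\downarrow0$ and such martingales $M^{(r)}$. By compactness we may assume that their laws converge weakly. The limit $M$ takes values in $Q^N$. It is a martingale, since this property can be tested against continuous functions of the past. The sets on which different partitions are $\eta$-visible are closed and disjoint, so $\ch_\eta$ is upper semicontinuous. Also $\ch_\eta\downarrow\ch$ as $\eta\downarrow0$. Hence
$$
\limsup_r\E\ch_{\eta_r}(M^{(r)})\le\inf_{\eta>0}\E\ch_\eta(M)=\E\ch(M)\le V_K(N,\delta).
$$
It remains to let $T\to\infty$.
\end{proof}

In the other direction, we turn a martingale into a process whose structure at shorter and shorter time scales follows the martingale. Misleading an algorithm by ever rarer switching is the idea of the impossibility proof in \cite{R10b}. Here we must also keep the marginals within a cluster exactly equal at every scale.

\begin{lemma}[martingales can be realized]\label{l:real}
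Let $M$ be a martingale of finite length in $Q^N$, and let $\ch(M)$ be computed with a separation $\delta'>\delta$. Every algorithm that is weakly consistent on $\C_K(N,\delta)$ satisfies
$$
\sup_{\rho\in\C_K(N,\delta)}\E_\rho\rev\ge\E\ch(M).
$$
Suppose moreover that $M^i_t=\phi(Y^i_t)$, where $Y^1,\dots,Y^N$ are independent copies of a finite-state, possibly inhomogeneous, Markov martingale. Then the statement also holds with $\C_K(N,\delta)$ restricted throughout to independent binary-valued samples.
\end{lemma}
\begin{proof}
Assume that $M=(M_0,\dots,M_T)$ is reduced and that $\E\ch(M)>0$. Fix $0<\eta<(\delta'-\delta)/4$. Split $Q^N$ into finitely many Borel cells of diameter at most $\eta$ in each coordinate. Do this so that each cell consists either of inadmissible tuples or of admissible tuples with a common pattern (for the separation $\delta'$).

The sequences of cells visited by $M_0,\dots,M_t$ with positive probability are the nodes of depth $t$ of a finite forest, with transition probabilities $p(u|v)$. Put $q_v=\E(M_t|v)$, so that $q_v=\sum_up(u|v)q_u$. If the last cell of $v$ is admissible, label $v$ with its pattern $I_v$. Then $q_v$ is constant on the classes of $I_v$, and its values on different classes are at least $\delta'-2\eta$ apart. Let $G_v$ be the group of permutations of the samples that map each class of $I_v$ to itself; for unlabelled $v$ let $G_v$ be trivial.

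We define joint distributions $\rho_v=\mu_v^{[\gamma_t]}$ and times $n_T<\dots<n_0$ by backward induction on the depth $t$ of $v$. For a leaf, $\mu_v$ is a product of stationary processes within $\eta/2$ of the coordinates of $q_v$, with the same process used for equal coordinates. For the other nodes,
$$
\mu_v=\frac1{|G_v|}\sum_{\pi\in G_v}\sum_up(u|v)\,\pi\rho_u .
$$
Choose $\gamma_t\le\eta/(8T+8)$, and for $t<T$ also $\gamma_t\le\eta/n_{t+1}$. Since $q_v$ is $G_v$-invariant, only the restarts increase the approximation error. Thus the marginals of $\rho_v$ are within $\eta$ of the coordinates of $q_v$. For labelled $v$ they are exactly equal within classes, and at least $\delta'-4\eta>\delta$ apart across classes. Hence, for every permutation $\sigma$, the distribution $\sigma\rho_v$ is in $\C_K(N,\delta)$ and has target clustering $\sigma I_v$. By consistency, we can choose $n_t$, larger than the times already chosen, so that the output at time $n_t$ is correct with probability at least $1-\eta$ under each of these finitely many distributions.

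Take a root $v_0$ with $\E(\ch(M)|v_0)\ge\E\ch(M)$. It is labelled, since $M$ is reduced. Draw a path $v_0,\dots,v_T$ according to $p$, and put $\sigma_0=\mathrm{id}$, $\sigma_{t+1}=\sigma_t\pi_t$, where the $\pi_t\in G_{v_t}$ are uniform and independent given the path.

We claim that data with law $\sigma_t\rho_{v_t}$ can be coupled with the continuation of the path from $(v_t,\sigma_t)$ so that, outside an event of probability $2(T-t+1)\eta$, the output at time $n_s$ is $\sigma_sI_{v_s}$ for every labelled $v_s$ with $s\ge t$. Indeed, if $v_t$ is labelled, the output at time $n_t$ fails with probability at most $\eta$. The other outputs in question depend on the data only through the first $n_{t+1}$ observations. The law of these is within $\eta$ of their law under $\sigma_t\mu_{v_t}$, which is the mixture of the distributions $\sigma_{t+1}\rho_{v_{t+1}}$. The claim follows by backward induction.

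The labelled nodes form an initial segment of the path. Since $\pi_tI_{v_t}=I_{v_t}$, we have $\sigma_{t+1}I_{v_{t+1}}\ne\sigma_tI_{v_t}$ exactly when $I_{v_{t+1}}\ne I_{v_t}$. Therefore
$$
\E_{\rho_{v_0}}\rev\ge\E\ch(M)-2T(T+1)\eta,
$$
and $\eta$ is arbitrarily small.

For the last statement, let $p_t$ be the transition probabilities of the chain. Define distributions of a single sample by
$$
\rho_{T,y}=\phi(y)^{[\gamma_T]},\qquad\rho_{t,y}=\Big(\sum_zp_t(z|y)\rho_{t+1,z}\Big)^{[\gamma_t]},
$$
now requiring $\gamma_t\le\eta/(Nn_{t+1})$. To the node $(t,y^1,\dots,y^N)$ assign the product of the $\rho_{t,y^i}$. Equal coordinates give equal marginals, so no permutations are needed, and $M$ need not be reduced. The same coupling applies, started from the best of the nodes at which $M$ can first become admissible.
\end{proof}

\begin{theorem}[minimax number of revisions]\label{th:main}
For all $N$, $K$ and $0<\delta<\delta'\le2$,
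$$
V_K(N,\delta')\le R_K(N,\delta)\le V_K(N,\delta).
$$
In particular, $R_K(N,\delta)=V_K(N,\delta)$ for all but countably many $\delta$.

Algorithm~\ref{alg} is strongly consistent on $\C_K(N,\delta)$. For every $\epsilon>0$ its parameters can be chosen so that $\E_\rho\rev\le V_K(N,\delta)+\epsilon$ for every stationary $\rho$.
\end{theorem}
The last bound holds even if the assumptions on the separation and on the number of clusters are false. The confirmations delay the correct answer by a factor of at most $2^J$, which does not depend on the distribution.
\begin{proof}
The lower bound is Lemma~\ref{l:real}. The algorithm is strongly consistent because the target clustering is a.s.\ $\eta$-visible from some time on.

Take $Z_s$ from Lemma~\ref{l:rev}, and call $s$ bad if $\max_i\|\nu^i_{2^s}-Z^i_s\|>\eta/2$. If $s$ is not bad and $I_s$ is not a blank, then $I_s$ is $2\eta$-visible in $Z_s$. Each adoption of a new answer comes with a run of $J$ consecutive values of $s$ at which $I_s$ is that answer. These runs are disjoint and occur in the order of the adoptions.

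Fix a residue $r$ modulo $J$, and pick from each run its element congruent to $r$. Discarding the bad ones gives
$$
\rev\le\ch_{2\eta}(Z_{s_0},Z_{s_0+1},\dots)+2\,\#\{\text{bad }s\equiv r\}.
$$
Every finite initial part of $(Z_s)$, read backwards, is a martingale. Averaging over $r$ and using monotone convergence, we get $\E\rev\le V^{2\eta}+2C(N,\eta)/J$. Choose $\eta$ by Lemma~\ref{l:tol}, and then take $J$ large.

Finally, $V_K(N,\cdot)$ is non-increasing, so it is continuous outside a countable set.
\end{proof}

From now on $0<\delta\le1/4$, and
$$
L=\ln(1/\delta),\qquad h=\lceil2/\delta\rceil-1.
$$
Thus $h\ge\max\{7,2/\delta-1\}$, and the points $\phi(z/h)$, $z=0..h$, are at least $2/h>\delta$ apart.

\subsection{Known number of clusters}
The squared increments of a bounded martingale have a bounded expected sum, and in general the power $2$ cannot be lowered. We show that any power above $1$ will do if the martingale takes few values at each time.

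This is related to the bound $O(\log n)^{k-2}$ on the first-level Fourier coefficients of a branching program of width $k$ and length $n$ \cite[Theorem~1.5]{SVW}, which builds on \cite{BV,Steinberger}. We need a bound in which the length does not appear, and we obtain it by stopping times instead of random restrictions. Write $\Delta Y_t=Y_t-Y_{t-1}$.

\begin{lemma}[martingales with few values]\label{l:few}
There is an absolute constant $C_1$ with the following property. Let $Y_0,\dots,Y_T$ be a $[0,1]$-valued martingale on a finite probability space, such that each $Y_t$ takes at most $k$ values, $k\ge2$. Then for all $\epsilon\in(0,1]$
$$
\E\sum_{t=1}^T|\Delta Y_t|^{1+\epsilon}\le2(C_1/\epsilon)^{k-2}.
$$
\end{lemma}
\begin{proof}
Put $p=1+\epsilon$, and discard the points of probability zero. We first prove the following by induction on $j$. Let $Y$ be a real martingale with constant $Y_0$, and let $\tau\ge1$ be a bounded stopping time. Suppose that for each $t\ge1$ the variable $Y_t$ takes at most $j$ values on $\{\tau>t\}$. Then
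\begin{equation}\label{eq:ind}
\E\sum_{t\le\tau}|\Delta Y_t|^p\le(C_1/\epsilon)^j\,\E|Y_\tau-Y_0|^p.
\end{equation}
For $j=0$ we have $\tau=1$, and there is nothing to prove. Let $j\ge1$ and assume that $Y_0=0$.

The idea is to cut the trajectory whenever it crosses the mean of the trajectories that have not yet stopped. For those $t$ with $\pi_t:=P(\tau>t)>0$, let $a_t=\E(Y_t|\tau>t)=\E(Y_\tau|\tau>t)$. Put
$$
W_t=Y_t-a_{\min\{t,\tau-1\}}\ \ (t\le\tau),\qquad\Lambda=\sum_{1\le t<\tau}|\Delta a_t|,\qquad G=\Lambda+\max_{t\le\tau}|Y_t|.
$$
Then $W_0=0$ and $|W_t|\le G$. Let $\sigma_0=0$. While $\sigma_r<\tau$, let $\sigma_{r+1}$ be the first $t>\sigma_r$ such that $t=\tau$ or $W_{t-1}W_t\le0$.

For $\sigma_r<t<\sigma_{r+1}$, the value $Y_t$ lies strictly on one side of $a_t$, and that side is known at time $\sigma_r$. Since $a_t$ is an average of the at most $j$ possible values, at most $j-1$ of them lie on that side. The induction hypothesis, applied conditionally on the past at $\sigma_r$, gives
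\begin{equation}\label{eq:cut}
\E\sum_{t\le\tau}|\Delta Y_t|^p\le(C_1/\epsilon)^{j-1}\,\E\sum_r|Y_{\sigma_{r+1}}-Y_{\sigma_r}|^p.
\end{equation}

For $\psi(x)=|x|^p$, the quantity $\psi(y)-\psi(x)-\psi'(x)(y-x)$ is non-negative, and it is at least $|y|^p$ if $xy\le0$. Sum it over $t\le\tau$ with $x=W_{t-1}$ and $y=W_t$. The terms $\psi'(W_{t-1})\Delta Y_t\mathbb I_{t\le\tau}$ have mean zero, so
$$
\E\sum_{t\le\tau}|W_t|^p\,\mathbb I_{W_{t-1}W_t\le0}\le\E|W_\tau|^p+p\,\E G^{p-1}\Lambda\le3\E G^p.
$$
Hence $\E\sum_r|W_{\sigma_r}|^p\le4\E G^p$, and
\begin{equation}\label{eq:G}
\E\sum_r|Y_{\sigma_{r+1}}-Y_{\sigma_r}|^p\le3^{p-1}\E\Big(2\sum_r|W_{\sigma_r}|^p+\Lambda^p\Big)\le27\,\E G^p.
\end{equation}

To bound $\Lambda$, realize the pair $(\tau,Y_\tau)$ on $(0,1)$ with Lebesgue measure so that $\tau$ is non-increasing, and write $F$ for $Y_\tau$. Then $a_t=\bar F(\pi_t)$, where $\bar F(u)=u^{-1}\int_0^uF$. Since $\bar F'(v)=(F(v)-\bar F(v))/v$ a.e.,
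$$
\Lambda(u)\le\int_u^1\big(|F(v)|+|\bar F(v)|\big)\frac{dv}v.
$$
Hardy's inequalities \cite[Theorems 327 and 328]{HLP} state that $\|\bar F\|_p\le(p/\epsilon)\|F\|_p$, and that $u\mapsto\int_u^1g(v)\,dv/v$ has $L^p$ norm at most $p\|g\|_p$. Together with Doob's maximal inequality, they give
$$
\|G\|_p\le\big(p(1+p/\epsilon)+p/\epsilon\big)\|Y_\tau\|_p\le(8/\epsilon)\|Y_\tau\|_p .
$$
As $(8/\epsilon)^p\le128/\epsilon$, inequalities (\ref{eq:cut}) and (\ref{eq:G}) prove (\ref{eq:ind}) with $C_1=27\cdot128$.

Now let $Y$ be as in the lemma. By prepending its mean we may assume that $Y_0$ is constant. The smallest value $\alpha_t$ of $Y_t$ is non-increasing in $t$, and the largest value $\beta_t$ is non-decreasing. Let $0=\sigma_0<\sigma_1<\dots$ now be the times at which $Y_t\in\{\alpha_t,\beta_t\}$ or $t=T$, and let $D_r=Y_{\sigma_{r+1}}-Y_{\sigma_r}$. Between these times there are at most $k-2$ possible values. Since $|D_r|\le1$, by (\ref{eq:ind}) it suffices to show that $\E\sum_r|D_r|\le2$.

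If $Y_{\sigma_r}=\alpha_{\sigma_r}$, then $D_r^-\le\alpha_{\sigma_r}-\alpha_{\sigma_{r+1}}$. If $Y_{\sigma_r}=\beta_{\sigma_r}$, then $D_r^+\le\beta_{\sigma_{r+1}}-\beta_{\sigma_r}$. The conditional mean of $D_r$ is zero. So in both cases the conditional mean of $|D_r|$ is at most twice that of the increase of $\beta-\alpha$ from $\sigma_r$ to $\sigma_{r+1}$. These increases add up to at most $1$.
\end{proof}

\begin{theorem}[known $k$]\label{th:known}
Let $2\le k<N$.
\begin{itemize}
\item[(i)] For an absolute constant $C$,
$$
R_{=k}(N,\delta)\le R_{\le k}(N,\delta)\le C^k\,\frac N\delta\Big(1+\frac Lk\Big)^{k-2}.
$$
\item[(ii)] $R_{=2}(N,\delta)\ge N/(4\delta)$.
\item[(iii)] If $k\ge3$ and $N\ge N_0(k,\delta)$, then
$$
R_{\le k}(N,\delta)\ge\frac N{8\delta}\sum_{s=0}^{k-3}\frac{(L-\ln2)^s}{s!}.
$$
If in addition $\delta\le\delta_0(k)$, then
$$
R_{=k}(N,\delta)\ge\frac N{8\delta}\,\frac{L^{k-3}}{(k-3)!}.
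$$
Both bounds hold already for independent binary-valued samples.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By Theorem~\ref{th:main}, it suffices to bound $\E\ch(M)$ for a reduced martingale $(M_t,\F_t)_{t\le T}$, with $K=\{1..k\}$. We may assume that $M_0$ is admissible. Let $\tau$ be the last admissible time, and let $I_t$, $t\le\tau$, be the patterns.

Call $t\in\{1..\tau\}$ a {\em split} if some pair $i_t,j_t$ is together in $I_{t-1}$ and apart in $I_t$; take the lexicographically first such pair. A split raises the number of classes by at most $k-1$, and any other change lowers it. So $\ch(M)\le k(S+1)$, where $S$ is the number of splits.

Lemma~\ref{l:few} does not apply directly, because the positions of the clusters are random. We get around this by averaging backwards along the observed partitions. For $t\le\tau$, let $\Pi_t$ be the $N\times N$ matrix that averages over the classes of $I_t$. For $t>\tau$, let $\Pi_t$ be the identity. Then $\Pi_t$ is $\F_t$-measurable and $\Pi_tM_t=M_t$. Put
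$$
\tilde M_t=\Pi_t\Pi_{t+1}\cdots\Pi_TM_T .
$$
Backward induction gives $\E(\tilde M_t|\F_t)=\Pi_t\E(M_{t+1}|\F_t)=M_t$.

Let $p=1+\epsilon\in(1,2]$. At a split, Jensen's inequality gives $\E(\|\tilde M^{i_t}_t-\tilde M^{j_t}_t\|^p|\F_t)\ge\delta^p$, while $\tilde M^{i_t}_{t-1}=\tilde M^{j_t}_{t-1}$. Therefore
\begin{equation}\label{eq:split}
\delta^p\,\E S\le2\,\E\sum_{t=1}^\tau\sum_{i=1}^N\|\Delta\tilde M^i_t\|^p.
\end{equation}

We bound the double sum for each fixed outcome. On each class $A$ of $I_\tau$, the tuple $\tilde M_\tau$ has a constant value $z_A$ of norm $1$. Hence, for $t\le\tau$,
$$
\tilde M^i_t=\sum_Ay^A_t(i)\,z_A,\qquad\text{where}\quad y^A_t=\Pi_t\cdots\Pi_\tau\mathbb I_A\in[0,1]^N,
$$
and so $\|\Delta\tilde M^i_t\|^p\le k\sum_A|\Delta y^A_t(i)|^p$.

Consider an auxiliary Markov chain on $\{1..N\}$: $\iota_0$ is uniform, and $\iota_t$ is uniform in the class of $I_{t-1}$ that contains $\iota_{t-1}$. Every $\iota_t$ is uniform. Since $y^A_{t-1}=\Pi_{t-1}y^A_t$, the sequence $y^A_t(\iota_t)$ is a martingale, and it takes at most $k$ values at each time. Its increment is $(\Delta y^A_t)(\iota_t)$, because $y^A_{t-1}(\iota_{t-1})=y^A_{t-1}(\iota_t)$. Lemma~\ref{l:few} gives
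$$
\sum_{t\le\tau}\sum_i|\Delta y^A_t(i)|^p\le2N(C_1/\epsilon)^{k-2}.
$$
By (\ref{eq:split}), $\E S\le4k^2N(C_1/\epsilon)^{k-2}\delta^{-1-\epsilon}$. Take $\epsilon=\min\{1,k/L\}$. Then $\delta^{-\epsilon}\le e^k$ and $1/\epsilon\le1+L/k$, and (i) follows.

(ii) Let $\xi$ be uniform on $\{-1,1\}^N$, and put $M^i=\phi(\frac12+\frac{\xi_i}{2h})$. At each step, with probability $1-\theta$ flip a uniformly chosen coordinate of $\xi$. With probability $\theta$, move every $M^i$ to $\phi(\frac12+\frac{\xi_i}2)$ and stop. This is a martingale if $(1-\theta)(1-2/N)+\theta h=1$. The expected number of flips is then $(1-\theta)/\theta=N(h-1)/2$.

A flip is a change between two-class patterns unless $\xi$ is constant before or after it, which has probability at most $4\cdot2^{-N}\le1/2$. Applying Lemma~\ref{l:real} with longer and longer horizons gives $R_{=2}(N,\delta)\ge N(h-1)/4\ge N/(4\delta)$.

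(iii) We construct a Markov martingale on the sites $0..h$ that jumps many times while its law occupies at most $k$ sites. To {\em topple} a site $z$ onto $a<z<b$ is to send all its mass to $a$ and $b$, preserving the mean, as in \cite{CW}. The recursion below is similar in spirit to the iterated AND--OR constructions used for the coin problem \cite{BV,Steinberger}.

For $z\ge2$ we define a sequence of topplings $\Adv_r(z)$. It is applied when the sites $1..z-1$ are empty, and it moves the mass at $z$ to the sites $0$ and $z+1$.
\begin{itemize}
\item $\Adv_0(z)$ topples $z$ onto $0$ and $z+1$.
\item For $r\ge1$, $\Adv_r(z)$ first topples $z$ onto $z-1$ and $z+1$. It then passes to the reflected coordinate $x\mapsto z+1-x$, in which the mass sent to $z-1$ is at site $2$. In this coordinate it runs $\Adv_{r-1}(2),\dots,\Adv_{r-1}(z)$.
\end{itemize}
By induction, $\Adv_r(z)$ uses at most $r+3$ sites of $\{0..z+1\}$ at a time, counting the source and both targets of the current toppling. Indeed, the first toppling uses at most four when $r\ge1$, and each recursive call adds only the original site $0$ to its own sites.

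Let $S_r(z)$ be the total mass toppled by $\Adv_r(z)$, per unit of initial mass at $z$. The mass that reaches the reflected site $y$ is $\frac12\cdot\frac2y$. Thus $S_0=1$ and $S_r(z)=1+\sum_{y=2}^zS_{r-1}(y)/y$, which gives
\begin{equation}\label{eq:S}
S_r(z)=\sum_{s=0}^r\ \sum_{z\ge y_1\ge\dots\ge y_s\ge2}\frac1{y_1\cdots y_s}\ \ge\ \sum_{s=0}^r\frac1{s!}\Big(\sum_{y=2}^z\frac1y\Big)^s.
\end{equation}

Start with mass $1/2$ at $0$ and mass $1/2$ at $z_0=\lceil h/2\rceil$. Run $\Adv_{k-3}(z)$ for $z=z_0,\dots,h-1$. There are $\lfloor h/2\rfloor\ge3/(4\delta)$ such calls. Each acts on mass $z_0/(2z)\ge1/4$, and in each $\sum_{y=2}^z1/y\ge\ln\frac{z_0+1}2\ge L-\ln2$. So the total toppled mass is at least
$$
\frac3{16\delta}\sum_{s=0}^{k-3}\frac{(L-\ln2)^s}{s!}.
$$

Spread each toppling over many time steps, a particle leaving the source at a uniformly chosen one of them. This defines a Markov martingale. Take $N$ independent copies, and map them into $Q$ by $z\mapsto\phi(z/h)$. With enough steps per toppling, simultaneous departures are as unlikely as we wish. In their absence, every departure in a toppling except possibly the last changes the pattern. Hence $\E\ch(M)$ is at least $N$ times the toppled mass, minus a constant depending only on $k$ and $\delta$. Lemma~\ref{l:real} gives the first bound.

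For $K=\{k\}$, count only the innermost topplings that correspond in (\ref{eq:S}) to $s=k-3$ and $z>y_1>\dots>y_s$. During such a toppling, the $s+1$ nested calls have $s+2$ distinct endpoints. With the source, this makes $k$ sites. All of them except the newest endpoint already have positive mass, so they are occupied except with probability exponentially small in $N$. The newest endpoint becomes occupied after a number of departures whose mean is bounded independently of $N$. So, in expectation, all but a bounded number of these departures are changes between patterns with exactly $k$ classes. Finally, since $\sum y^{-2}<\infty$, for fixed $s$ and $\delta\to0$ we have
$$
\sum_{z_0>y_1>\dots>y_s\ge2}\frac1{y_1\cdots y_s}=(1+o(1))\frac{L^s}{s!}.
$$
Lemma~\ref{l:real} gives the second bound.
\end{proof}

Consequently, $\sup_NR_{\le k}(N,\delta)/N=\delta^{-1-o(1)}$ as $\delta\to0$ if and only if $k=o(L)$. If $k\ge2L+3$, then Markov's inequality for the Poisson law shows that the sum in (iii) is at least $1/(4\delta)$. In this case $R_{\le k}(N,\delta)\ge N/(32\delta^2)$ for large $N$. By Theorem~\ref{th:unknown} below, this order can be attained with no information on the number of clusters.

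The algorithm of \cite{R10} for known $k$ does not need $\delta$. One may hope for an algorithm of this kind that makes few revisions whenever the clusters happen to be far apart. There is none.

\begin{theorem}[no adaptation to the separation]\label{th:inf}
Let $2\le k<N$. Suppose that an algorithm is weakly consistent on all stationary ergodic distributions of $N$ samples with exactly $k$ clusters. Then $\E_\rho\rev=\infty$ for some such distribution $\rho$ whose different marginals are at least $1/(k-1)$ apart.
\end{theorem}
\begin{proof}
Run the martingale from the proof of Theorem~\ref{th:known}(ii) on $N-k+2\ge3$ coordinates. Hold the other $k-2$ coordinates at distinct points $\phi(u)$ with $u<1/4$. As $h\to\infty$, the expected number of changes between $k$-class patterns tends to infinity. By Lemma~\ref{l:real}, for each $r\ge1$ there are a stationary $\mu_r$ and a time $n_r$ such that, under $\mu_r$, the expected number of revisions up to time $n_r$ is at least $2^r$.

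Let $\bar\mu_r$ be the average of $\mu_r$ over all permutations of the samples, so that all its marginals are equal. Fix a partition $I$ with classes numbered $0..k-1$. Under $\bar\mu_0$, let the samples be independent, those in class $j$ being i.i.d.\ Bernoulli with parameter $j/(k-1)$.

Consider the Markov chain on $\{0,1,2,\dots\}$ that moves from $r\ge1$ to $0$ with probability $\gamma_r=1/(2n_r)$, moves from $0$ to $r$ with probability $2^{-r}\gamma_r$, and otherwise stays put. It is irreducible, with stationary probabilities $2^{-r-1}$. Run it in stationarity, and during each sojourn in a state $r$ output a fresh copy of $\bar\mu_r$.

The resulting distribution $\rho$ is a stationary function of an ergodic chain and an independent i.i.d.\ sequence, so it is stationary ergodic. Samples in the same class of $I$ have the same law. For samples in different classes, the laws of a single observation differ by half the difference of the two Bernoulli laws, so $d\ge1/(k-1)$.

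With probability at least $2^{-r-2}$, the chain is in state $r$ throughout the times $1..n_r$. Given this, the first $n_r$ observations follow $\bar\mu_r$. These events are disjoint, so $\E_\rho\rev\ge\sum_{r\ge1}2^{-r-2}\,2^r/N!=\infty$.
\end{proof}

\subsection{Unknown number of clusters}
With no restriction on the number of clusters, the order of the minimax number of revisions can be found for all $N$ and $\delta$.

\begin{theorem}[unknown $k$]\label{th:unknown}
There is an absolute constant $c>0$ such that, for all $N\ge2$,
$$
c\,\frac N\delta\min\Big\{N,\frac1\delta\Big\}\le R(N,\delta)\le20\,\frac N\delta\min\Big\{N,\frac1\delta\Big\}.
$$
This lower bound holds already for independent binary-valued samples. For the two-sample problem,
$$
\frac4\delta-3\le R(2,\delta)\le\frac4\delta+1.
$$
\end{theorem}
\begin{proof}
Let $M$ be a reduced martingale. For a pair $i,j$, the distance $D_t=\|M^i_t-M^j_t\|$ is a submartingale in $[0,2]$. Hence $\E\sum_tD_t\,\mathbb I_{D_{t-1}=0}\le\E(D_T-D_0)\le2$. So the pair goes from distance $0$ to distance at least $\delta$ at most $2/\delta$ times in expectation. It goes the other way at most once more than that. Therefore
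$$
\E\ch(M)\le\binom N2\Big(\frac4\delta+1\Big).
$$

The other upper bound uses the standard entropy estimate for martingales of probabilities (see, e.g., \cite{Neyman}). Let $H(q)$ be the sum of the Shannon entropies of the vectors $q_{m,l}$, with weights $w_mw_l$. Then $0\le H\le\sum_{m,l}w_mw_l\,m\ln(l+1)\le2\ln3$. The expected decrease of entropy in a martingale step is the expected Kullback--Leibler divergence of the new vector from the old one. By the inequalities of Pinsker and Jensen,
$$
\E\big(H(M^i_{t-1})-H(M^i_t)\big)\ge\tfrac12\E\|\Delta M^i_t\|^2,
$$
so $\E\sum_t\|\Delta M^i_t\|^2\le5$. At each change some coordinate moves by at least $\delta/2$. Thus $\E\ch(M)\le20N/\delta^2$. All the upper bounds now follow from Theorem~\ref{th:main}.

For the lower bound, take $N$ independent walkers on $\{0..h\}$, started uniformly and absorbed at $0$ and $h$, and map them into $Q$ by $z\mapsto\phi(z/h)$. At each step, each walker is activated with probability $1/N$; if it is activated and not absorbed, it moves to a uniformly chosen neighbour. Run $T=\lfloor Nh^2/32\rfloor$ steps.

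Let $x\in[h/4,3h/4]$ and $t\le T$. The transition probabilities between interior sites are symmetric. So the probability that a walker is at $x$ at time $t$ is $1/(h+1)$ times the probability that a walker started at $x$ is not absorbed by time $t$. By Kolmogorov's inequality, the latter is at least $1-16t/(Nh^2)\ge1/2$. There are at least $(h+1)/3$ such sites $x$.

The pattern changes if exactly one walker is activated, it is at such a site, and another walker is there too. At each step this has probability at least
$$
\frac1e\cdot\frac16\Big(1-\Big(1-\frac1{2h+2}\Big)^{N-1}\Big).
$$
Hence $\E\ch(M)$ is at least a constant times $Nh^2\min\{1,N/h\}$, and Lemma~\ref{l:real} applies.

For $N=2$, let $W$ be a simple random walk started at $0$ and absorbed at $\pm h$. Put
$$
M_t=\Big(\phi\big(\tfrac12+\tfrac{W_t}{2h}\big),\ \phi\big(\tfrac12-\tfrac{W_t}{2h}\big)\Big).
$$
The two coordinates are at distance $2|W_t|/h$. The walk visits $0$ on average $h$ times, counting time $0$. So, as the horizon grows, $\E\ch(M)\to2h-1\ge4/\delta-3$, and Lemma~\ref{l:real} applies again.
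\end{proof}

\section{Conclusion}
Stationary ergodic processes admit no rates of convergence, yet the difficulty of clustering them can be measured without any further assumptions on the dependence. The minimax number of revisions is the value of a martingale problem. In this measure, a known separation is what makes a guarantee possible. For many samples, a known number of clusters then lowers the cost per sample from $\delta^{-2}$ to nearly $\delta^{-1}$, as long as this number is small compared with $\log(1/\delta)$.

Some questions remain open. For fixed $k\ge3$, the bounds of Theorem~\ref{th:known} differ by one factor of $\log(1/\delta)$, and the lower bounds are proved only for large $N$. The tolerance $\eta$ in Algorithm~\ref{alg} comes from a compactness argument, and explicit parameters would be needed in practice. Finally, the martingale formula allows arbitrary dependence between the samples. The lower bounds on the order of growth for $k\ge3$ and for unknown $k$ do not use this dependence, but we do not have an exact formula for independent samples.

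\end{document}
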